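# How Much Is a Round Worth? The Exact Minimax Risk of Batch Active Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study pool-based active learning with $T$ batches of queries. The labels follow one of $N$ candidate models, and the label budget is proportional to $\ln N$. For every $T$, every bounded loss and every strictly feasible convex noise condition, we determine the limit of the minimax excess risk. It is the value of a game in which one player chooses importance sampling distributions and the other refines pseudo-labels. An importance sampling algorithm attains this value, and no other way of selecting batches does better. Under Tsybakov noise we solve the game up to logarithmic factors. The exponents obey a second-order recurrence, and in the basic case they are $2/3,\ 6/7,\ 16/17,\ 40/41,\dots$

## 1 Introduction

Labels are usually bought in a few batches, with the model retrained after each one. Pydi and Lokhande (2019) formalize this loop in their ALIS algorithm, which computes pseudo-labels, turns them into a sampling distribution, and draws the next batch. They choose the distribution that minimizes an upper bound on the loss. This leaves open which distributions minimize the loss itself, whether a different selection method could do better, and how much each round contributes. We answer these questions in the minimax sense, for model classes that contain the true label distribution.

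Our *main contributions* are the following. (a) We identify the limiting minimax excess risk for every number of rounds, constant included. (b) We attain it by importance sampling, and prove the matching lower bound against all batch learners. (c) We compute the optimal rate under Tsybakov noise for every number of rounds. For noise exponents up to one, each further round gives a polynomial improvement. (d) We show that, in the limiting game, sampling by the current pseudo-label alone is polynomially suboptimal with three rounds.

## 2 Setting

Let $\mathcal Y$ be a finite label set and $\Delta$ the set of distributions on it, with the $\ell_1$ distance. The loss $\ell:\mathcal A\times\mathcal Y\to[0,1]$ is continuous, and $\mathcal A$ is a compact metric space. For $P\in\Delta$, let $H(P)$ be its entropy in nats and $b(P)=\min_a\sum_yP(y)\ell(a,y)$ its Bayes risk.

A *model* is a measurable map $h:\mathcal X\to\Delta$. The learner knows a class $\mathcal H$ of at most $N$ models. The data satisfy $X\sim\mathcal D$ and $Y\mid X\sim h^*(X)$, for unknown $\mathcal D$ and $h^*\in\mathcal H$. The excess risk of $f:\mathcal X\to\mathcal A$ is $\mathbb E\ell(f(X),Y)-\mathbb E b(h^*(X))$.

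A *noise condition* has the form $\Psi(\text{law of }h^*(X))\le\nu$, where $\Psi$ is convex and weakly continuous and $\nu\ge\min\Psi$. A bound on the Bayes risk is one example. Tsybakov's condition, treated in Section 6, is another.

The learner sees the features of $n$ independent examples. In each of $T$ rounds it selects some of them and receives their labels. The selection may depend arbitrarily on the features, the earlier labels and random coins. After at most $m$ labels in total, it outputs any predictor.

Let $\mathcal R_T$ be the infimum of all $\epsilon$ with the following property. For every $\mathcal X$ and $\mathcal H$, some learner has excess risk at most $\epsilon$ with probability $1-\delta$, whenever $(\mathcal D,h^*)$ satisfies the noise condition. We fix $T$ and let $m\to\infty$ with

$$\frac{\ln N}{m}\to r\in(0,\infty),\qquad \frac nm\to\infty,\qquad \ln\ln n=o(m),\qquad \delta\to0,\qquad \ln\frac1\delta=o(m).\tag{1}$$

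For instance, one may take $n=m^2$ and $\delta=1/m$.

## 3 Problem Formulation and Approach

We compare the learning problem with a game between Sampler and Nature, played on a divisible population of mass one. Expectations in the game are over this population, and $|v|$ denotes the mass of a cell $v$. The initial partition $\Pi_0$ has one cell. Round $t=1,\dots,T$ has two moves.

1. Sampler chooses a sampling intensity $q_t\ge0$ that is constant on the cells of $\Pi_{t-1}$, subject to $\sum_{s\le t}\mathbb Eq_s\le1$.
2. Nature refines $\Pi_{t-1}$ into a finite partition $\Pi_t$ with cells of positive mass. It announces a *pseudo-label* $P_t\in\Delta$ on each cell. For $t\ge2$ it must satisfy $\mathbb E[P_t\mid\Pi_{t-1}]=P_{t-1}$.

Nature then makes one more move of the same kind. Its result $P_{T+1}$ represents the true label distribution. With $Q_t=q_1+\dots+q_t$, define

$$\mathrm{Gain}=\mathbb E[b(P_T)-b(P_{T+1})],$$

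$$\mathrm{Cost}=\underbrace{\sum_{t=1}^T\mathbb E\big[q_t\,\mathrm{KL}(P_{T+1}\|P_t)\big]}_{(A)}=\underbrace{\sum_{t=2}^{T+1}\mathbb E\big[Q_{t-1}\big(H(P_{t-1})-H(P_t)\big)\big]}_{(B)}.\tag{2}$$

The two sums agree because each equals $\sum_t\mathbb E[q_t(H(P_t)-H(P_{T+1}))]$.

Nature's payoff is Gain if $\mathrm{Cost}\le r$ and $\Psi(\text{law of }P_{T+1})\le\nu$, and zero otherwise. The value of the game is

$$V_T(r,\nu)=\inf_{q_1}\ \sup_{\Pi_1,P_1}\cdots\ \inf_{q_T}\ \sup_{\Pi_T,P_T}\ \sup_{\Pi_{T+1},P_{T+1}}\text{payoff}.$$

It involves neither the model class nor the pool.

The two forms of the cost lead to the two halves of our main theorem. Form $(A)$ is a cumulative prediction error, which a learner can keep below about $\ln N/m$. Form $(B)$ is the logarithmic size, per label, of a hierarchical random class. In that class, each of Nature's moves is undetectable from the earlier batches.

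## 4 Related Work

Importance weighting for active learning was developed by Beygelzimer et al. (2009). The closest minimax results are those of Hanneke and Yang (2015) for Tsybakov noise and Hanneke (2025) for agnostic learning. They do not require a model of the noise, but they leave the number of rounds unrestricted and do not determine constants. Chen and Krause (2013) give approximation guarantees for greedy batch selection. Cui and Lu (2026) derive sharp asymptotics for particular procedures with linear classifiers. Sugiyama and Uchida (2026) obtain lower bounds through lossy compression.

Round hierarchies are known for batched bandits (Perchet et al., 2016), where the batch sizes follow a first-order recurrence. Our recurrence has second order because the decoys that hide a difficult region must themselves be encoded in the class.

We borrow several tools. The upper bound uses progressive mixtures (Yang and Barron, 1999) and calibration on learned cells (Hébert-Johnson et al., 2018). Reducing interactive learning to a game against an online estimator is the approach of Foster et al. (2021). Nature's moves are the splittings of Aumann and Maschler (1995). The lower bound combines superposition codes (Cover, 1972) with soft covering (Wyner, 1975), in the high-probability form of Cuff (2016).

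## 5 Algorithm

The algorithm takes a strategy for Sampler and supplies Nature's moves from the data. Fix a small $\kappa\in(0,1/3)$ and put

$$L=\ln(|\mathcal Y|/\kappa),\qquad K_0=(L/\kappa+2)^{|\mathcal Y|},\qquad \zeta=\frac{\kappa}{2K_0L},\qquad \tilde h=(1-\kappa)h+\kappa P_{\rm unif},$$

where $P_{\rm unif}$ is uniform on $\mathcal Y$.

**Algorithm 1: Importance sampling with calibrated pseudo-labels**

Set aside $\lfloor\kappa m\rfloor$ *calibration points*, to be labeled with the first batch. The mass $|v|$ of a cell is the fraction of these points that it contains. Divide the remaining pool into equal parts $U^1,\dots,U^T$. Start with $\Pi_0=\{\mathcal X\}$ and weights $w(h)=1$.

For $t=1,\dots,T$:

1. Obtain $q_t$ from the strategy. In each $v\in\Pi_{t-1}$, query the first $m_t(v)=\lfloor(1-\kappa)m|v|q_t(v)\rfloor$ points of $U^t$, or all of them if there are fewer.
2. Process the new examples one at a time. Before each $(x,y)$, record the forecast $F=\sum_hw(h)\tilde h/\sum_hw(h)$. Then multiply each $w(h)$ by $\tilde h(x)(y)$.
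3. Let $\bar F_{t,v}$ be the average of the forecasts recorded for the examples in $v$, or $P_{\rm unif}$ if there are none. Split $v$ into pieces according to the vector $(\lfloor\kappa^{-1}\ln\bar F_{t,v}(x)(y)\rfloor)_{y\in\mathcal Y}$.
4. Merge each piece of mass below $\zeta|v|$ into the largest piece of $v$. The resulting cells form $\Pi_t$.
5. Let $P_t(v)$ be the label frequencies of the calibration points in $v$. Report $(\Pi_t,P_t)$ as Nature's move.

Return the predictor that takes a Bayes action for $P_T(v)$ on each $v\in\Pi_T$.

## 6 Analysis

Our first theorem says that the game describes the learning problem exactly.

**Theorem 6.1.** *In regime (1), for all $0<r'<r<r''$ and $\nu'>\nu$,*

$$V_T(r',\nu)\le\liminf\mathcal R_T\le\limsup\mathcal R_T\le V_T(r'',\nu').$$

*If $\nu>\min\Psi$, then*

$$\mathcal R_T\longrightarrow V_T(r,\nu).$$

*Algorithm 1 comes arbitrarily close to the upper bound. The lower bound holds even for learners that know $\mathcal D$.*

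*Proof.* See Appendix A.

**Remark 6.2.** When $T=1$, Sampler's best move is $q_1=1$. Thus no method that selects points before seeing labels improves on uniform sampling in this minimax sense, even by a constant factor.

We next solve the game for binary classification. Take $\mathcal A=\mathcal Y=\{\pm1\}$ with the zero-one loss, and let $\eta(x)=\mathbb E[Y\mid X=x]$. For $C_0\ge1$, we use Tsybakov's condition in the integrated form

$$\mathbb E(\gamma-|\eta(X)|)_+\le C_0\gamma^{1+\beta}\qquad\text{for all }\gamma\in[0,1].\tag{3}$$

Up to the constant, this is equivalent to $\mathbb P(|\eta(X)|\le\gamma)\le C_0\gamma^\beta$. It is a noise condition with $\nu=0$, where $\Psi$ is the maximum over $\gamma$ of the left side minus the right side.

**Theorem 6.3.** *Let $0<\beta\le2$ and define*

$$z_{-1}=z_0=1,\qquad z_{t+1}=\frac2\beta z_t+z_{t-1},\qquad e_T=\min\Big\{1,\ \frac{1+\beta}2\Big(1-\frac1{z_T}\Big)\Big\}.$$

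*There are $c,C>0$, depending only on $T,\beta,C_0$, such that under (1) and (3), for all sufficiently small $r$,*

$$\frac{c\,r^{e_T}}{\ln(1/r)}\le\liminf\mathcal R_T\le\limsup\mathcal R_T\le C\,r^{e_T}\ln^{2T}(1/r).$$

*Proof.* See Appendix A.

The sampling rule behind this bound is explicit. Group the points by the orders of magnitude of *all* their margin estimates so far, and give every group the same number of labels.

**Example 6.4.** For $\beta=1$ we have $z_T=3,7,17,41,\dots$ Up to factors logarithmic in $1/\epsilon$, excess risk $\epsilon$ therefore takes

$$\epsilon^{-3/2}\ln N,\qquad\epsilon^{-7/6}\ln N,\qquad\epsilon^{-17/16}\ln N,\qquad\epsilon^{-41/40}\ln N$$

labels with one, two, three and four rounds.

In general, $e_1=(1+\beta)/(2+\beta)$ is the passive exponent. The limit $\min\{1,(1+\beta)/2\}$ is the fully sequential exponent that Hanneke and Yang (2015) found for the hardest VC classes. For $\beta\le1$, no fixed number of rounds reaches it. For $1<\beta\le2$, it is reached exactly when $z_T\ge(\beta+1)/(\beta-1)$.

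**Remark 6.5.** Call Sampler *memoryless* if $q_{t+1}$ is a function of $P_t$, where the function may depend on the whole position. This is the analogue in the game of ALIS and of uncertainty sampling. For $\beta=1$ and $T=3$, Nature obtains a payoff of order $r^{14/15}$ against every memoryless Sampler, whereas the optimal exponent is $16/17$. The proof is in Appendix A.

## 7 Conclusion

Importance sampling on calibrated pseudo-labels is asymptotically minimax among all batch learners, for every number of rounds. The resulting game gives the worth of each round and shows that earlier pseudo-labels can matter for later queries. These results concern the hardest class of a given size, assume that it contains the true model, and do not address running time. The exact value without that assumption remains open.

## A Proofs

The game has perfect information and finitely many turns. Each player therefore has a strategy that comes arbitrarily close to its value.

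### Proof of Theorem 6.1: upper bound

Fix $\epsilon>V_T(r'',\nu')$ and a Sampler strategy that holds the payoff in that game below $\epsilon$. Run Algorithm 1 with this strategy. We choose $\kappa$ small, then an accuracy $\chi>0$ small, and then let $m\to\infty$. All estimates are uniform in $\mathcal H,\mathcal D,h^*$.

For the analysis, extend each $U^t$ to an infinite i.i.d. sequence. We check below that the extension is unlikely to be used.

*Calibration.* A cell splits into at most $K_0$ pieces. Hence the number of cells is bounded independently of $m$, and every cell has $|v|\ge\zeta^T$. Partition $\Delta$ into finitely many sets of diameter at most $\kappa$, and let $Z$ be the index of the set containing $h^*(X)$.

Condition on $U^1,\dots,U^T$ and their labels. The run depends on the calibration points only through a bounded number of counts in $\{0,\dots,m\}$. So only $m^{O(1)}$ sets can occur as pieces or cells, and this family does not depend on the calibration points. By Hoeffding's inequality and a union bound, the following holds with probability $1-e^{-\Omega(m)}$. For every such set $v$, every event $\{X\in v,Z=z,Y=y\}$ has calibration frequency within $\chi$ of its probability.

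For small $\chi$, every cell then has probability at least $\zeta^T/2$. The small pieces merged within a cell have total conditional probability at most $2K_0\zeta=\kappa/L$. Finally, $\Pi_{t-1}$ is independent of $U^t$ and $n/m\to\infty$. So the original pool supplies all requested points with probability $1-e^{-\Omega(m)}$.

*Prediction error.* Let $(x_k,y_k)$ be the processed examples and $F_k$ the recorded forecasts. The weight update gives

$$\prod_kF_k(x_k)(y_k)\ge\frac1N\prod_k\tilde h^*(x_k)(y_k).$$

All factors lie in $[e^{-L},1]$. Given the calibration points and the previously processed examples, an example requested in $v$ has the law of $(X,Y)$ conditioned on $X\in v$. Take logarithms, and apply Azuma's inequality and then Jensen's inequality. With probability $1-e^{-\Omega(m)}$,

$$\sum_{t}\sum_{v\in\Pi_{t-1}}m_t(v)\,\mathbb E\Big[\ln\frac{\tilde h^*(X)(Y)}{\bar F_{t,v}(X)(Y)}\ \Big|\ X\in v\Big]\le\ln N+\kappa m.\tag{4}$$

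Write $H_v$ for conditional entropy given $X\in v$. Since $\tilde h^*\ge(1-\kappa)h^*$,

$$\mathbb E[-\ln\tilde h^*(X)(Y)\mid X\in v]\le H_v(Y\mid X)+2\kappa\le H_v(Y\mid\Pi_T,Z)+2\kappa.$$

On each cell of $\Pi_t$ inside $v$, replace $\bar F_{t,v}$ by its value at one point of that cell's largest piece. The logarithmic loss changes by at most $\kappa$ on that piece, and by at most $L$ on the small merged pieces. A forecast that is constant on cells has logarithmic loss at least the conditional entropy. Therefore

$$\mathbb E[-\ln\bar F_{t,v}(X)(Y)\mid X\in v]\ge H_v(Y\mid\Pi_t)-2\kappa.$$

Substituting both bounds in (4) gives

$$\sum_{t,v}m_t(v)\big[H_v(Y\mid\Pi_t)-H_v(Y\mid\Pi_T,Z)\big]\le\ln N+5\kappa m.\tag{5}$$

*Completing the play.* Define Nature's last move by splitting each cell according to $Z$. Use calibration masses and label frequencies, and discard empty cells. This completes a legal play.

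Its cost is $\sum_{t,v}|v|q_t(v)$ times the bracket in (5), with the entropies computed from calibration frequencies. Conditional entropy is uniformly continuous on alphabets of bounded size, and cell masses are bounded below. Also $\sum_{t,v}|v|q_t(v)\le1$. For small $\chi$ we obtain

$$\mathrm{Cost}\le\frac{r+5\kappa}{1-\kappa}+\kappa+o(1).$$

This is at most $r''$ when $\kappa$ is small.

The true label law given $(\Pi_T,Z)$ is within $\kappa$ of $h^*(X)$. For small $\chi$, the law of $P_{T+1}$ is thus within Wasserstein distance $2\kappa$ of the law of $h^*(X)$. The function $\Psi$ is uniformly continuous, by compactness. So the play satisfies the noise condition at level $\nu'$ when $\kappa$ is small. The strategy now guarantees $\mathrm{Gain}<\epsilon$.

The output has calibration loss $\mathbb Eb(P_T)$, which is within $\kappa$ of its risk for small $\chi$. Since $b$ is 1-Lipschitz, $\mathbb Eb(P_{T+1})$ is within $2\kappa$ of the Bayes risk. The excess risk is therefore at most $\epsilon+3\kappa$. The failure probability $e^{-\Omega(m)}$ is eventually below $\delta$. ∎

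### Proof of Theorem 6.1: lower bound

We first show how to hide one move of Nature. Fix a finite partition with label laws $P(v)$, and a refinement whose laws $P(v')$ average to them. Put

$$I(v)=H(P(v))-\sum_{v'\subset v}\frac{|v'|}{|v|}H(P(v')).$$

Suppose that points $1,\dots,n$ lie in fixed cells $v_1,\dots,v_n$. A *random refinement* $\sigma$ independently assigns each point a subcell $\sigma_i\subset v_i$, with probability proportional to mass. Call $\sigma$ *balanced* on a set $S$ if, for all $v'\subset v$,

$$\#\{i\in S:\sigma_i=v'\}\le\frac{|v'|}{|v|}\,\#\{i\in S:v_i=v\}+M^{2/3}.$$

A randomized procedure sees $K$ independent random refinements $\sigma^1,\dots,\sigma^K$. It adaptively reads the labels of a set $S$, and then names a disjoint set $S'$. The two sets contain at most $M$ points in total. Under $\mathbb P$, the labels are independent with laws $P(v_i)$. Under $\mathbb P'$, they have laws $P(\sigma^J_i)$ for a hidden uniform index $J$.

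**Lemma A.1.** *Fix $\xi>0$, and let $M\to\infty$ with $\ln\ln n=o(M)$. Let $E$ be an event determined by the procedure's view, on which $\sum_{i\in S}I(v_i)\le\ln K-\xi M$. Then*

$$\mathbb P'(E,\ \sigma^J\text{ is balanced on }S\cup S')\ge\mathbb P(E)-o(1),$$

*uniformly in $K$, the cells $v_i$, the procedure and $E$.*

*Proof.* For a possible record $\tau=(S,(y_i)_{i\in S},S')$, put

$$\Lambda(\sigma,\tau)=\prod_{i\in S}\frac{P(\sigma_i)(y_i)}{P(v_i)(y_i)}.$$

Let $W(\sigma,\tau)=\Lambda(\sigma,\tau)$ if $\Lambda\le Ke^{-\xi M/2}$ and $\sigma$ is balanced on $S\cup S'$. Otherwise let $W=0$. Write $\bar W(\tau)=\mathbb E_\sigma W(\sigma,\tau)$. Since $\mathbb E_\sigma\Lambda=1$, we have $\bar W\le1$ and $\mathbb E_\sigma W^2\le Ke^{-\xi M/2}$.

Independent nonnegative variables satisfy $\Pr[\sum_j(\mathbb EW_j-W_j)\ge s]\le\exp(-s^2/(2\sum_j\mathbb EW_j^2))$ (Maurer, 2003). For fixed $\tau$, the inequality

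$$\frac1K\sum_jW(\sigma^j,\tau)\ge\bar W(\tau)-\frac1M$$

thus fails with probability at most $\exp(-e^{\xi M/2}/(2M^2))$. There are $\exp(e^{o(M)})$ records, so it holds for all of them with probability $1-o(1)$.

The likelihood ratio of a run given $J=j$ is $\Lambda(\sigma^j,\tau)$. Hence

$$\mathbb P'(E,\ \sigma^J\text{ balanced})\ge\mathbb E_{\mathbb P}\Big[\mathbf 1_E\frac1K\sum_jW(\sigma^j,\tau)\Big]\ge\mathbb E_{\mathbb P}[\mathbf 1_E\bar W(\tau)]-o(1).$$

Let $\mathbb P''$ generate the labels from a fresh hidden refinement $\sigma$. The procedure's view has the same law under $\mathbb P''$ as under $\mathbb P$. Moreover,

$$\mathbb E_{\mathbb P}[\mathbf 1_E\bar W(\tau)]=\mathbb P''\big(E,\ \Lambda(\sigma,\tau)\le Ke^{-\xi M/2},\ \sigma\text{ balanced}\big).$$

Under $\mathbb P''$, the pair $(\sigma_i,y_i)$ of a newly selected point has its original law, conditionally on the view and on the earlier pairs. Each point that is read adds to $\ln\Lambda$ a bounded term of mean $I(v_i)$. By Azuma's inequality, with probability $1-o(1)$, the refinement $\sigma$ is balanced and $\ln\Lambda\le\sum_{i\in S}I(v_i)+\xi M/2$. On $E$ this gives the required bound on $\Lambda$. ∎

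*The class.* We may assume $V_T(r',\nu)>0$. Fix $0<\epsilon<V_T(r',\nu)$ and a Nature strategy that guarantees a payoff above $\epsilon$. Every play against it has $\mathrm{Cost}\le r'$, has $\mathrm{Gain}>\epsilon$, and satisfies the noise condition.

Take a small $\xi>0$ and put $M=m/(1-\xi)$. In a position with $D$ cells, allow Sampler only those legal moves for which each $|v|q_t(v)$ is a multiple of $\xi/(TD)$. There are now finitely many plays. Let $A$ bound the number of allowed moves at any position.

Build a tree with levels $0,\dots,T+1$. A node at level $t$ carries a play up to Nature's $t$-th move. For each allowed move $q_t$, a node at level $t-1$ has

$$K_t=\lceil e^{M(c_t+2\xi)}\rceil$$

children carrying that move and Nature's reply. Here $c_1=0$, and $c_t\ge0$ is the term with index $t$ in form $(B)$ of (2). At level $T+1$ we use a single dummy move.

A feature vector $x$ assigns to each node $u$ a cell $x_u$ of that node's partition. Define $\mathcal D$ from the root downward. Given $x_u$, each child independently receives a subcell of $x_u$, with probability proportional to mass.

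Each leaf $u$ defines the model $h_u(x)=P_{T+1}(x_u)$. The law of $h_u(X)$ is that of $P_{T+1}$, so every model satisfies the noise condition. By (2), the number of leaves is at most

$$(2A)^{T+1}\exp\big(M(r'+2(T+1)\xi)\big).$$

For small $\xi$, this is eventually at most $N$.

*Guessing the batches.* Fix a learner. Draw a path $u_0,\dots,u_{T+1}$ by choosing, at each level, a uniform allowed move and then a uniform child carrying it. For $t\ge1$, let $\mathbb P_t$ be the law under which each pool point $x$ gets a label from $P_t(x_{u_t})$. Under $\mathbb P_0$, use any fixed label law. The actual learning problem is $\mathbb P_{T+1}$.

The *rounding* of batch $t$ is the smallest grid move $q_t$ such that, for each $v\in\Pi_{t-1}$, at most $M|v|q_t(v)$ points of the batch have $x_{u_{t-1}}=v$. Successive roundings are legal, because their total mass is at most $m/M+\xi=1$.

Let $E_t$ be the event that both of the following hold:

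- The first $t$ moves on the path are the roundings of the first $t$ batches.
- For every $v\in\Pi_t$, at most $M|v|Q_t(v)+tM^{2/3}$ points of these batches have $x_{u_t}=v$.

Let $E_0$ be the sure event. Let $E_t'$ be the event that $E_{t-1}$ holds and the $t$-th move on the path is the rounding of batch $t$. Under $\mathbb P_{t-1}$, that move is uniform given $u_{t-1}$ and the learner's entire run. Thus $\mathbb P_{t-1}(E_t')\ge\mathbb P_{t-1}(E_{t-1})/A$.

Now condition on $u_{t-1}$, on the move $q_t$, and on the coordinate $x_{u_{t-1}}$ of every pool point. The $K_t$ relevant children are independent random refinements. All other coordinates can be generated from them using independent coins. Apply Lemma A.1 with $S$ the first $t-1$ batches and $S'$ batch $t$. On $E'_t$,

$$\sum_{i\in S}I(v_i)\le Mc_t+O(M^{2/3})\le\ln K_t-\xi M.$$

For $t=1$ the set $S$ is empty, so the choice of $\mathbb P_0$ is immaterial. Balance together with $E_t'$ implies $E_t$. Hence $\mathbb P_t(E_t)\ge\mathbb P_{t-1}(E'_t)-o(1)$, and by induction

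$$\mathbb P_T(E_T)\ge A^{-T}-o(1).$$

*The output.* Draw $\lceil\sqrt m\rceil$ additional test examples, unseen by the learner. Let $E$ be the event that $E_T$ holds and the output has average test loss at least $\mathbb Eb(P_T)-m^{-1/8}$. Under $\mathbb P_T$, given the path, every predictor has risk at least $\mathbb Eb(P_T)$. Hoeffding's inequality gives $\mathbb P_T(E)\ge A^{-T}-o(1)$.

Apply Lemma A.1 at the last level, with $S$ consisting of all batches and the test points. The test points add only $O(\sqrt m)$ to $\sum_{i\in S}I(v_i)$. We obtain $\mathbb P_{T+1}(E)\ge A^{-T}-o(1)$.

Under $\mathbb P_{T+1}$, the test loss is within $m^{-1/8}$ of the risk with probability $1-o(1)$, and the Bayes risk is $\mathbb Eb(P_{T+1})$. So for some leaf, the excess risk exceeds $\epsilon-2m^{-1/8}$ with probability at least $A^{-T}-o(1)$. This is eventually larger than $\delta$. ∎

### Proof of Theorem 6.1: the limit

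It remains to show that $V_T$ is continuous at $(r,\nu)$ when $\nu>\min\Psi$. It is nondecreasing in both arguments. Choose a finitely supported law $\pi_0$ with $\Psi(\pi_0)<\nu$.

Take a Nature strategy with a positive guaranteed payoff at $(r+\xi,\nu+\xi)$, and modify it as follows. In the first move, reserve mass $\kappa$ for cells whose pseudo-labels have law $\pi_0$, and never split them. On the remaining mass, play a scaled copy of the strategy, answering $q_t$ as it would answer $(1-\kappa)q_t$. In this copy, replace each $P$ by $(1-\kappa')P+\kappa'P_{\rm unif}$.

By joint convexity of KL, the new cost is at most $(1-\kappa')(r+\xi)$. The new value of $\Psi$ is at most

$$(1-\kappa)(\nu+\xi+\omega(\kappa'))+\kappa\Psi(\pi_0),$$

where $\omega(\kappa')\to0$ as $\kappa'\to0$. The gain falls by at most $\kappa+2\kappa'$. Choose $\kappa$, then $\kappa'\le\kappa$ small enough, and then $\xi$ small enough. This gives

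$$V_T(r-\xi,\nu-\xi)\ge V_T(r+\xi,\nu+\xi)-3\kappa,$$

which proves continuity. ∎

### Proof of Theorem 6.3

Let $s_t$ be the mean of $P_t$, and write $\eta=s_{T+1}$. Then $b(P_t)=(1-|s_t|)/2$. Pinsker's inequality and the $\chi^2$ bound give

$$\tfrac12(\eta-s_t)^2\le\mathrm{KL}(P_{T+1}\|P_t)\le\frac{(\eta-s_t)^2}{1-s_t^2},\tag{6}$$

where the second inequality is for $|s_t|<1$. The symbol $\lesssim$ hides constants depending on $T,\beta,C_0$. By Theorem 6.1, it suffices to bound $V_T(r/2,0)$ from below and $V_T(2r,r^{1+\beta})$ from above.

*Nature's strategy.* Put $\theta=r/(3T)$. For $0\le t\le T+1$, define

$$\gamma_t=\theta^{(1-z_{T-t}/z_T)/2}.$$

Since $\beta\le2$, the sequence $z_t$ is increasing for $t\ge0$. Hence $1=\gamma_0>\gamma_1>\dots>\gamma_T=\gamma_{T+1}$. The recurrence gives $\gamma_{t+1}^\beta\gamma_t^2=\theta\gamma_{t-1}^\beta$ for $1\le t\le T$.

Take nested sets $S_0\supset\dots\supset S_{T+1}$ with masses $\mu_t=2^{-t}\gamma_t^\beta$. Set $\eta=\gamma_t$ on $S_t\setminus S_{t+1}$ for $t\le T$, and $\eta=-\gamma_T$ on $S_{T+1}$. The set $\{|\eta|\le\gamma\}$ has mass at most $\gamma^\beta$, so (3) holds.

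In move $t$, Nature splits $S_{t-1}$ into $S_t$ and the remainder, and announces the conditional means of $\eta$. Only $S_t$ contributes to term $t$ of form $(A)$, and $q_t\le1/\mu_{t-1}$ there. For small $r$ we have $|s_t|\le1/2$ on $S_t$. Also

$$\mathbb E[(\eta-s_t)^2\mathbf 1_{S_t}]\le\mathbb E[(\eta-\gamma_t)^2\mathbf 1_{S_t}]\le4\gamma_t^2\mu_{t+1}.$$

By (6), each term is at most $4\theta/3$, so $\mathrm{Cost}\le r/2$. The gain is $\mu_T\gamma_T/2$, which has order $r^{\frac{1+\beta}2(1-1/z_T)}$.

Alternatively, Nature can give the label $-1$ probability $p=r/(8\ln(1/r))$ everywhere through round $T$, and then reveal deterministic labels. The cost is at most the binary entropy of $p$, which is below $r/2$ for small $r$. The gain is $p$. The better of the two strategies gives the lower bound.

*Sampler's strategy.* Let $g_t$ be the smallest of $r,2r,4r,\dots$ that is at least $|s_t|$. It takes at most $J=\lceil\log_2(1/r)\rceil+1$ values. A *group* of depth $t$ is a nonempty level set of $(g_1,\dots,g_t)$. On each group $S$ of depth $t-1$, Sampler plays $q_t=1/(TJ^{t-1}|S|)$. This respects the budget.

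Consider a play with $\mathrm{Cost}\le2r$ and $\Psi\le r^{1+\beta}$. Applying the noise condition at $2\gamma$ when $\gamma\le1/2$ gives

$$\text{mass of }\{|\eta|\le\gamma\}\lesssim\gamma^\beta\qquad\text{for all }\gamma\ge r.\tag{7}$$

Put $\rho=4TJ^{T-1}r$, which is below one for small $r$. Fix a chain of groups $S_0\supset\dots\supset S_T$, with masses $\mu_t$. Let $G$ be the contribution of $S_T$ to the gain. There are at most $J^T$ chains, so it suffices to prove $G\lesssim\rho^{e_T}$. We may assume $G\ge\rho$, and then every $\mu_t\ge\rho$.

By (6) and the cost bound,

$$\mathbb E[(\eta-s_t)^2\mathbf 1_{S_{t-1}}]\le D_t:=\rho\mu_{t-1}.\tag{8}$$

On a cell of $\Pi_T$, predicting the sign of $s_t$ is no better than the Bayes action for $P_T$. Hence, for every $1\le t\le T$,

$$G\le\mathbb E\big[|\eta|\,\mathbf 1\{\eta s_t\le0\}\,\mathbf 1_{S_T}\big].\tag{9}$$

On the event in (9) we have $(\eta-s_t)^2=(|\eta|+|s_t|)^2$.

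Set $d_t=D_t^{1/(2+\beta)}\ge r$, and now let $\gamma_t=\max(g_t,d_t)$. We claim that

$$\mu_t\lesssim\gamma_t^\beta,\qquad G\lesssim D_t/\gamma_t,\qquad G^2\le\mu_TD_T.\tag{10}$$

- For the first bound, every point of $S_t$ has $|\eta|\le2\gamma_t$ or $|\eta-s_t|\ge\gamma_t$. Apply (7) and (8).
- For the second, suppose first that $g_t>d_t$. Then $|s_t|>g_t/2$ on $S_t$, and (8) and (9) give $G\le D_t/g_t$. Otherwise, split (9) at $|\eta|=d_t$ to get $G\lesssim d_t^{1+\beta}+D_t/d_t=2D_t/d_t$.
- The third follows from (8), (9) and the Cauchy–Schwarz inequality.

**Case 1: some $t<T$ has $g_t>d_t$ and $g_{t+1}\ge g_t/2$.** Then $\mu_t\lesssim\gamma_{t+1}^\beta$. The second bound of (10), at time $t+1$, gives

$$G\lesssim\min\{\rho\gamma_{t+1}^{\beta-1},\ \gamma_{t+1}^{1+\beta}\}.$$

For $\beta\ge1$ this is $O(\rho)$. For $\beta<1$ it is at most $\rho^{(1+\beta)/2}$, by comparing $\gamma_{t+1}$ with $\sqrt\rho$. In both cases $G\lesssim\rho^{e_T}$.

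**Case 2: there is no such $t$.** Fix $1\le t<T$. If $g_t\le d_t$, then $\mu_{t+1}\gamma_t^2\lesssim d_t^{2+\beta}=D_t$. Otherwise $g_{t+1}\le g_t/4$, so $|s_{t+1}-s_t|\ge g_t/4$ on $S_{t+1}$. Since $s_{t+1}=\mathbb E[\eta\mid\Pi_{t+1}]$, Jensen's inequality and (8) again give $\mu_{t+1}\gamma_t^2\lesssim D_t$. Together with (10), we obtain

$$\mu_{t+1}\mu_t^{2/\beta}\lesssim\rho\mu_{t-1}\quad(1\le t<T),\qquad G\mu_T^{1/\beta}\lesssim\rho\mu_{T-1},\qquad G^2\le\rho\mu_T\mu_{T-1}.\tag{11}$$

Let $a_0=0$, $a_1=1$ and $a_{t+1}=(2/\beta)a_t+a_{t-1}$. Then $z_T=a_T+a_{T+1}$, and telescoping gives $\sum_{t=1}^Ta_t=\beta(z_T-1)/2$. Put

$$\lambda_1=\frac{\beta}{1+\beta}(a_T-a_{T-1}),\qquad\lambda_2=a_T-\lambda_1.$$

Both are nonnegative because $\beta\le2$.

Raise the inequalities in (11) to the powers $a_1,\dots,a_{T-1},\lambda_1,\lambda_2$, and multiply them. For $1\le t<T$, the net exponent of $\mu_t$ is $a_{t-1}+(2/\beta)a_t-a_{t+1}=0$. The net exponent of $\mu_T$ is $a_{T-1}+\lambda_1/\beta-\lambda_2=0$. Since $\mu_0=1$ and $\lambda_1+2\lambda_2=\beta z_T/(1+\beta)$, what remains is

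$$G^{\beta z_T/(1+\beta)}\lesssim\rho^{\beta(z_T-1)/2}.$$

Hence $G\lesssim\rho^{e_T}$. Summing over the chains completes the proof. ∎

### Proof of the claim in Remark 6.5

Use Nature's nested strategy with $T=3$, now taking

$$(\gamma_0,\gamma_1,\gamma_2,\gamma_3)=(1,\theta^{4/15},\theta^{6/15},\theta^{7/15}),\qquad\mu_t=2^{-t}\gamma_3\quad(1\le t\le4).$$

For $t=1,2$, the value of $s_t$ on $S_t$ lies in $[\gamma_t/2,\gamma_t]$. In its first move, Nature also creates, for each such $t$, a decoy cell of mass $\gamma_t/8$ outside $S_1$. On this cell $\eta$ is constant and equal to that value. The set $\{|\eta|\le\gamma\}$ has mass at most $\gamma/2+\gamma/4+\gamma/4$ for $\gamma<1$, so (3) holds.

A memoryless Sampler must use the same intensity $q_{t+1}$ on $S_t$ and on its decoy. Thus $q_{t+1}\le8/\gamma_t$ on $S_t$. As before, term $t$ of the cost is $O(\gamma_3\gamma_t^2/\gamma_{t-1})=O(\theta)$. Taking $\theta$ to be a small constant multiple of $r$ makes the play feasible. Its gain is $\mu_3\gamma_3/2$, which has order $r^{14/15}$. ∎
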